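\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\bf Matrix Linear Discriminant Analysis for Images of Different Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear discriminant analysis of images whose size varies between subjects. Each image consists of pixel averages of a Gaussian field with unknown, separable and well-conditioned covariance. The discriminant has rank at most $r\le P$, the class separation is of constant order, and all side lengths are of order $P$. For every known distribution on $O(rP)$ sizes, we determine the minimax excess misclassification risk up to constants. With $M$ equally frequent sizes of distinct heights and $n\ge rP$ subjects, the usual rate $rP/n$ becomes
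\[
\min\{(rP/n)^{2/3},\ MrP/n\}.
\]
This holds up to a factor $(\log\log P)^2$, which is absent if $n\le rPM^{3/2}$ or if the heights are all the integers in $[P,2P]$. In contrast, once $M$ exceeds a constant, interpolating the images to a common size no larger than the largest observed one and applying one linear rule has worst-case excess risk bounded away from zero, whatever the sample size. The optimal rate is attained by rank-constrained least squares on the original grids, and by one singular value decomposition when height and width are independent.
\end{abstract}

\section{Introduction}

Imaging studies often combine data recorded on different grids. Scanners differ in resolution, a region of interest covers more pixels in one patient than in another, and electroencephalography epochs are digitized at different rates. Each subject then contributes a matrix, but the matrices have different dimensions. Classification methods for matrix predictors usually require common dimensions, so the images are resized before the analysis begins. It is natural to ask whether this step is harmless, and how accurately one can classify without it.

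For images of one size there is a substantial literature. \citet{zhou} developed spectral regularization for matrix regression. \citet{zhong}, \citet{molstad} and \citet{pan} proposed versions of linear discriminant analysis (LDA) for matrices and tensors, and \citet{chen} obtained minimax rates for low-rank discriminant tensors. \citet{hu} estimated a $p\times q$ discriminant of rank $r$ by nuclear norm penalized least squares, with a squared error bound of order $r(p+q)/n$ up to logarithms. They suggested that unequal sizes could be handled by resizing, and left a general treatment as an open problem.

In this paper we address that problem for separable covariance and side lengths of a common order $P$. The main phenomenon is the following. A signal that oscillates within a pixel can be invisible on one grid, yet visible on a grid that has a pixel boundary inside the oscillation. Grids of different sizes have mostly different boundaries. A collection of sizes therefore sees many weak directions that no single size sees. We show that for $M$ sizes the $k$th direction has strength about $(P/k)^2$, for $k$ between $P$ and roughly $MP$. Although the discriminant has low rank, estimating it becomes a nonparametric problem.

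Our results add to those of \citet{hu} in four ways. First, for any distribution on $O(rP)$ sizes, we express the minimax excess risk through the eigenvalues of two averaged projections. Second, we evaluate the rate for equally frequent sizes. The exponent drops from $1$ to $2/3$ over a wide range of sample sizes, and we also find the exponent for every integer degree of smoothness. Third, we bound from below the error of every linear rule applied after separable interpolation to a common size. Finally, we show that separability cannot simply be dropped: without it, even a rank-one discriminant of the underlying field requires $n\gg P^2$.

The closest work on unequal observation patterns concerns other models. \citet{caiyuan} compared common and independent sampling points for estimating a smooth mean curve, \citet{delaigle} classified curves observed on different intervals, and \citet{caizhang} treated sparse LDA with missing coordinates. Here no region of the image is missing and no smoothness is needed. The proofs borrow the adaptive partitions of \citet{birman}, the count of nearby fractions used by \citet{duffin}, and a tensor power argument in the spirit of \citet{barvinok}.

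\section{Method}

We begin with notation. Let $V_p\subset L^2(0,1)$ be the step functions on the grid $\{a/p\}$, and let $\Pi_p$ be the orthogonal projection onto $V_p$. A \emph{format} is a pair $s=(p,q)$ of a height and a width. We identify an image of format $s$ with an element of $V_p\otimes V_q$, so that $\Pi_s=\Pi_p\otimes\Pi_q$ is averaging over pixels. A function $H\in L^2((0,1)^2)$ is also regarded as an integral operator, which defines its rank and its nuclear norm $\|H\|_*$. Unmarked norms and inner products are those of $L^2$, and matrices are written in orthonormal bases unless we refer to pixel values. The constant function is $\one$.

A subject has a label $G\in\{1,2\}$ with probabilities $\pi_1,\pi_2$, and an independent format $s$. The format distribution $w=(w_s)$ is supported on $M$ formats. The image satisfies
\begin{equation}\label{model}
X\mid s,\,G=g\ \sim\ N(\Pi_s\mu_g,\ \Sigma_s)\quad\text{on }V_p\otimes V_q,\qquad \Sigma_s=\Pi_s\Sigma\Pi_s,
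\end{equation}
where $\mu_g\in L^2((0,1)^2)$ and $\Sigma$ is a bounded covariance operator. Thus $X$ records the pixel averages of a generalized Gaussian field. Put $d=\mu_2-\mu_1$. The discriminant of the field is $B_0=\Sigma^{-1}d$, and the Bayes direction at format $s$ is $B_s=\Sigma_s^{-1}\Pi_sd$.

We observe $n$ independent subjects and classify a new one from the same population. The excess risk $\cE$ of a rule is its error probability minus that of the Bayes rule based on $(s,X)$. The means, covariance and class probabilities are unknown. We treat $w$, the rank bound $r$ and a constant $\kappa\ge2$, specified in Section~\ref{theory}, as known.

Let $N_s=\max\{2,\lceil nw_s/(2\kappa)\rceil\}$. Let $\cS$ be the set of formats for which each class has at least $N_s$ training images, and retain the first $N_s$ of each. For $s\in\cS$, let $D_s$ be the second class mean minus the first, and let $\hat m_s$ be their midpoint. Define
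\[
Q(H)=\sum_{s\in\cS}w_s\|D_s-\Pi_sH\|^2,\qquad A=\sum_sw_s\Pi_p,\qquad A'=\sum_sw_s\Pi_q .
\]
Given subspaces $W,W'$ of $L^2(0,1)$, we estimate $d$ by
\begin{equation}\label{ls}
\hat d\in\argmin\{Q(H):\ H\in W\otimes W',\ \rank H\le r,\ \|H\|\le\kappa\}.
\end{equation}
By default $W$ and $W'$ are spanned by the first $k$ eigenvectors of $A$ and $A'$, omitting those with eigenvalue zero.

Problem \eqref{ls} is not convex, so we consider two alternatives. If height and width are independent, we whiten and truncate as in reduced-rank regression:
\begin{equation}\label{svd}
\hat d=A_k^{-1/2}\,Y_r\,(A'_k)^{-1/2},\qquad Y=A_k^{-1/2}\Big(\sum_{s\in\cS}w_sD_s\Big)(A'_k)^{-1/2}.
\end{equation}
Here $Y_r$ is a best rank-$r$ approximation of $Y$, and $A_k^{-1/2}$ is the inverse square root of $A$ on $W$, extended by zero. For general $w$ there is the convex program
\begin{equation}\label{nuc}
\hat d\in\argmin\Big\{Q(H):\ H\in\big(\textstyle\sum_sV_p\big)\otimes\big(\sum_sV_q\big),\ \|H\|_*\le\kappa\sqrt r\Big\}.
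\end{equation}
Both act on step functions over the union of the grids, so their dimensions are polynomial in $M$ and the side lengths.

The covariance is estimated separately for each format. With $Z_i$ the $2N_s$ within-class residual matrices of format $s$, put
\[
\hat S_1=\frac{\sum_iZ_iZ_i^{\mathrm T}}{(2N_s-2)q},\qquad \hat S_2=\frac{\sum_iZ_i^{\mathrm T}Z_i}{(2N_s-2)p},\qquad \hat t=\frac{\tr\hat S_1}{p}.
\]
Clip $\hat t$ and the eigenvalues of $\hat S_1,\hat S_2$ to $[\kappa^{-2},\kappa^2]$, and set $\hat B_s=\hat t\,\hat S_1^{-1}(\Pi_s\hat d)\hat S_2^{-1}$. A new image of format $s\in\cS$ is assigned to class 2 when
\begin{equation}\label{rule}
\langle X-\hat m_s,\hat B_s\rangle+\log\frac{n_2+1}{n_1+1}>0,
\end{equation}
where $n_g$ is the size of class $g$. Images of other formats are assigned to class 1.

\section{Theory}\label{theory}

Our results use the following conditions.
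\begin{itemize}
\item[(A1)] $\Sigma=\Sigma_1\otimes\Sigma_2$, both factors have spectrum in $[1/\kappa,\kappa]$, and $\pi_1,\pi_2\ge1/\kappa$.
\item[(A2)] $\rank d\le r$, $\|d\|\le\kappa$, and $\|\Pi_sd\|\ge1/\kappa$ for every format that occurs.
\item[(A3)] All heights and widths lie in $[P,\kappa P]$, where $P\ge2$ is an integer and $1\le r\le P$.
\item[(A4)] The $M$ formats are equally likely and have distinct heights.
\end{itemize}
Condition (A1) covers, for a single format, the two-dimensional autoregressive covariance in the simulations of \citet{hu}. Under (A1), $d$ and $B_0$ have the same rank, so (A2) is their low-rank assumption together with a class separation of constant order. The baseline image $\mu_1$ is unrestricted. Condition (A4) is needed only for the explicit rates.

\begin{definition}
For an integer $\alpha\ge0$, let $\Theta_\alpha$ be the set of parameters satisfying (A1), (A2) and $\|\partial_x^\alpha d\|,\|\partial_y^\alpha d\|\le\kappa$. The minimax excess risk is $\cR_n(\alpha)=\inf\sup_{\Theta_\alpha}\E\,\cE$, where the infimum is over all classifiers, linear or not.
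\end{definition}

The class $\Theta_0$ imposes no smoothness. Throughout, $c$, $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ are positive and depend only on $\kappa$ and $\alpha$. Let $\lambda_k$ be the larger of the $k$th eigenvalues of $A$ and $A'$, and put
\[
\rho_n=\min_{k\ge0}\Big\{\frac{rk}{n}+\lambda_{k+1}\Big\}.
\]
We first state the result for a general distribution of formats. All proofs are in Appendix~\ref{proofs}.

\begin{theorem}\label{t1}
Suppose that (A3) holds.
\begin{itemize}
\item[(a)] $c\rho_n\le\cR_n(0)\le C(\rho_n+M/n)$. If $M\le\kappa rP$, then $\cR_n(0)\asymp\rho_n$.
\item[(b)] With $k$ attaining $\rho_n$, the upper bound is achieved by the rule \eqref{rule} with \eqref{ls}. It is also achieved with \eqref{svd} if height and width are independent.
\item[(c)] With \eqref{nuc}, the rule satisfies $\sup_{\Theta_0}\E\,\cE\le C\{(rP/n)^{1/2}+M/n\}$.
\end{itemize}
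\end{theorem}

The condition $M\le\kappa rP$ holds whenever the height determines the width, as for square images or images of fixed width. Under this condition the rate depends on $w$ only through its two marginals. For one format it is $\min(1,rP/n)$.

Next we evaluate the rate. Let $\varphi$ be Euler's function and $\eta=\sum_sw_s\varphi(p)/p$. One always has $c/\log\log(3P)\le\eta\le1$. Under (A4), $\eta\ge c$ if the heights are primes or are all the integers in $[P,2P]$ \citep[Theorems 328 and 330]{hardy}.

\begin{theorem}\label{t2}
Suppose that (A3) and (A4) hold and $n\ge rP^{2\alpha+1}$. Put
\[
T=\min\Big\{M,\ \Big(\frac{n}{rP^{2\alpha+1}}\Big)^{1/(2\alpha+3)}\Big\}.
\]
Then
\[
c\,\eta^2\,\frac{rPT}{n}\ \le\ \cR_n(\alpha)\ \le\ C\,\frac{rPT}{n},
\]
and the factor $\eta^2$ can be omitted if $T\le\sqrt M$. For $\alpha=0$,
\[
\frac{rPT}{n}=\min\Big\{\Big(\frac{rP}{n}\Big)^{2/3},\ \frac{MrP}{n}\Big\}.
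\]
\end{theorem}

The factor $T$ is the price of unequal sizes. The problem behaves as if the images had side length $PT$, which grows with $n$ until it reaches $MP$. Beyond that point the rate is the one obtained by fitting each format separately.

We now turn to resizing.

\begin{definition}
A resizing scheme of height at most $K$ maps an array $X$ of pixel values of format $(p,q)$ to $R_pX(R'_q)^{\mathrm T}$. The output dimensions do not depend on the format, the output has at most $K$ rows, and every row of $R_p$ and $R'_q$ sums to one. A resized linear rule classifies by the sign of $\tr\{B^{\mathrm T}R_pX(R'_q)^{\mathrm T}\}+\beta_s$, with one matrix $B$ and arbitrary intercepts $\beta_s$.
\end{definition}

Nearest-neighbor, bilinear, bicubic and area interpolation are of this form.

\begin{theorem}\label{t3}
Suppose that (A3) and (A4) hold and $P\le K\le cP\sqrt M$. For every resizing scheme of height at most $K$, there is a parameter in $\Theta_\alpha$, with $\Sigma=I$ and $\rank d=1$, at which every resized linear rule has
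\[
\cE\ \ge\ c\,P^2K^{-2\alpha-2}.
\]
In the range $P\le K\le c\eta^2MP$, the same holds with an additional factor $\eta^{4\alpha+5}$ on the right.
\end{theorem}

\begin{remark}
The bound holds for all $B$ and $\beta_s$ simultaneously, so no choice of loss, penalty or sample size avoids it. Take $\alpha=0$ and $K=\kappa P$. Once $M$ exceeds a constant, resizing to any observed size leaves a constant worst-case excess risk, whereas the convex procedure \eqref{nuc} is uniformly consistent as $rP/n\to0$. For $rP\le n\le rPM^{3/2}$, resized linear rules can attain the minimax rate only if $K\gtrsim P\{n/(rP)\}^{1/3}$.
\end{remark}

Our last result explains the role of separability.

\begin{proposition}\label{p1}
Suppose that (A3) holds. In the definition of $\Theta_0$, let $\Sigma$ instead be any operator with spectrum in $[1/2,3/2]$, and replace $\rank d\le r$ by $\rank B_0=1$. Then the minimax excess risk is at least $c\min(1,P^2/n)$.
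\end{proposition}

\section{Examples}

\subsection{Square images}
Suppose that the formats $(p,p)$, $P\le p\le2P$, are equally likely. Table~\ref{tb} lists the rates given by Theorems~\ref{t1} and~\ref{t2}. A small excess risk $\varepsilon\ge P^{-2}$ requires a sample of order $rP\varepsilon^{-3/2}$, compared with $rP\varepsilon^{-1}$ for one size. If $d$ has one square-integrable derivative, the rate is $P^{2/5}(r/n)^{4/5}$ for $rP^3\le n\le rP^8$.

\begin{table}[h]
\centering
\caption{Order of the minimax excess risk for $\alpha=0$.}\label{tb}
\begin{tabular}{lccc}\hline
 & $n\le rP$ & $rP\le n\le rP^4$ & $n\ge rP^4$\\ \hline
One size & $1$ & $rP/n$ & $rP/n$\\
All sizes from $P$ to $2P$ & $1$ & $(rP/n)^{2/3}$ & $rP^2/n$\\ \hline
\end{tabular}
\end{table}

\subsection{Recordings with a fixed number of channels}
Suppose that the width is fixed and the height is uniform on $P,\dots,P+M-1$, subject to (A3). For $\alpha=0$ and $rP\le n\le rPM^{3/2}$, the minimax rate is $(rP/n)^{2/3}$, and \eqref{svd} attains it. This remains true when $M/P\to0$. What matters is the number of different sizes, even if their relative differences are negligible.

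\section{Discussion}

Our statements concern worst-case risk. Theorem~\ref{t3} does not say that resizing fails for every signal, and its bound is small for smooth signals on fine grids. It does show that an interpolation step that loses no information can still prevent a single linear rule from being consistent.

Three questions remain open. When height and width are dependent, as for square images, our optimal estimator is nonconvex, and we have proved only the exponent $1/2$ for a convex one. When there are many more than $rP$ formats, the term $M/n$ in Theorem~\ref{t1} may dominate, and we have not shown that it is necessary. Finally, Theorem~\ref{t2} leaves a gap of at most $(\log\log P)^2$ when $T>\sqrt M$ and the heights have many small prime factors.

\appendix
\section{Primary lemmas}

Write $\|H\|_w^2=\sum_sw_s\|\Pi_sH\|^2$, and let $\|H\|_\cS^2$ be the same sum restricted to $\cS$. Since projections are contractions,
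\begin{equation}\label{marg}
\|H\|_w\le\min\{\|A^{1/2}H\|,\ \|H(A')^{1/2}\|\}.
\end{equation}
Let $d^\circ=\Pi_Wd\,\Pi_{W'}$, where $\Pi_W$ is the projection onto $W$. Writing $d-d^\circ=(I-\Pi_W)d+\Pi_Wd(I-\Pi_{W'})$ gives
\begin{equation}\label{bias}
\|d-d^\circ\|_w\le\|A^{1/2}(I-\Pi_W)d\|+\|d(I-\Pi_{W'})(A')^{1/2}\|.
\end{equation}

Given the formats and labels, the differences $D_s$, the midpoints $\hat m_s$ and the residuals are independent. The errors $\xi_s=D_s-\Pi_sd$, $s\in\cS$, are centered Gaussian. Moreover,
\begin{equation}\label{noise}
\operatorname{cov}(\sqrt{w_s}\,\xi_s)\preceq\frac{4\kappa^3}{n}I,\qquad \E\sum_{s\notin\cS}w_s\lesssim\frac Mn .
\end{equation}
For the second bound, each class count of format $s$ is binomial with mean at least $nw_s/\kappa$. Chebyshev's inequality gives $\operatorname{pr}(s\notin\cS)\le8\kappa/(nw_s)$ when $nw_s\ge4\kappa$, and this bound is trivial otherwise.

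The Poincar\'e inequality on each cell gives $\|v-\Pi_pv\|\le\|v'\|/(\pi p)$. Hence
\begin{equation}\label{cos}
\|\Pi_pv\|^2\ge\tfrac34\|v\|^2\quad\text{for }p\ge P\text{ and }v\in\operatorname{span}\{\cos(\pi lx):0\le l\le P/2\}.
\end{equation}
Expanding a Gram determinant shows that, for $x,y\perp\one$,
\begin{equation}\label{angle}
\sin^2\angle(\one+x,\one+y)\ge\frac{\|x-y\|^2}{(1+\|x\|^2)(1+\|y\|^2)}.
\end{equation}
We also use the inequalities of Bernstein, Fano and Sudakov--Fernique, and concentration on the sphere; see \citet{wain}.

The first lemma bounds a Gaussian supremum without any condition on the linear map.

\begin{lemma}\label{width}
Let $\mathcal T$ be a linear map from $k\times k$ matrices into a Euclidean space, and let $g$ be centered Gaussian with covariance at most $\sigma^2I$. Then
\[
\E\sup\{\langle g,\mathcal TH\rangle^2:\ \rank H\le r,\ \|\mathcal TH\|\le1\}\le32\sigma^2rk .
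\]
\end{lemma}

\begin{proof}
The supremum is convex in $g$, so adding independent Gaussian noise and rescaling reduces to standard $g$. Let $t=rk$, and write $H=H_1H_2^{\mathrm T}$ with $k\times r$ factors. The tensor $(\mathcal TH)^{\otimes t}$ is a homogeneous polynomial of degree $t$ in the $t$ entries of each factor. These tensors therefore span a space of symmetric tensors of dimension at most $\binom{2t-1}{t}^2\le16^t$. Let $(e_j)$ be an orthonormal basis of this space.

Put $z=g+ig'$, with $g'$ an independent copy of $g$. For $\|\mathcal TH\|\le1$,
\[
\langle g,\mathcal TH\rangle^{2t}\le|\langle z,\mathcal TH\rangle|^{2t}\le\sum_j|\langle z^{\otimes t},e_j\rangle|^2 .
\]
By Wick's formula for complex Gaussian vectors, each summand has mean $2^tt!$. The sum has mean at most $(32t)^t$, and Jensen's inequality finishes the proof.
\end{proof}

The next two lemmas give the upper bounds.

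\begin{lemma}\label{lsbound}
Under (A1)--(A3), if $W$ and $W'$ have dimension at most $k$, then \eqref{ls} satisfies $\E\|\hat d-d\|_\cS^2\lesssim\|d-d^\circ\|_w^2+rk/n$.
\end{lemma}

\begin{proof}
Let $\Xi$ be the supremum of $\sum_{s\in\cS}w_s\langle\xi_s,\Pi_sH\rangle$ over $H\in W\otimes W'$ with rank at most $2r$ and $\|H\|_\cS\le1$. Lemma~\ref{width} and \eqref{noise} give $\E\,\Xi^2\lesssim rk/n$. Since $d^\circ$ is feasible, $Q(\hat d)\le Q(d^\circ)$, and so
\[
\|\hat d-d\|_\cS^2\le\|d^\circ-d\|_\cS^2+2\Xi\,(\|\hat d-d\|_\cS+\|d^\circ-d\|_\cS).
\]
Solving this quadratic inequality proves the claim.
\end{proof}

\begin{lemma}\label{plug}
Under (A1)--(A3), for any estimator $\hat d$ based on $\cS$ and $(D_s)$, the rule \eqref{rule} satisfies $\E\,\cE\lesssim\E\|\hat d-d\|_\cS^2+M/n$.
\end{lemma}

\begin{proof}
Fix the training data and $s\in\cS$. Let $\ell(X)$ be the true log odds and $\hat\ell(X)$ the score in \eqref{rule}. The excess risk $\cE_s$ at this format is at most $\E_X[\,|\ell|\,1\{|\ell|\le|\hat\ell-\ell|\}]$.

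Within either class, $\ell$ is Gaussian with bounded mean and with variance bounded above and below. Write $\hat\ell-\ell=a\ell+\zeta$, with $\zeta$ Gaussian and independent of $\ell$. Then $a^2+\E\zeta^2\lesssim\E(\hat\ell-\ell)^2$. If $|a|\le1/2$, the indicator forces $|\ell|\le2|\zeta|$, and the bounded density of $\ell$ gives a contribution at most $C\E\zeta^2$. If $|a|>1/2$, the contribution is at most $\E|\ell|\lesssim a^2$. Thus, with $m_s=\Pi_s(\mu_1+\mu_2)/2$,
\begin{equation}\label{three}
\cE_s\lesssim\|\hat B_s-B_s\|^2+\langle\hat m_s-m_s,\hat B_s\rangle^2+\Big(\log\frac{n_2+1}{n_1+1}-\log\frac{\pi_2}{\pi_1}\Big)^2 .
\end{equation}
The last term has mean $O(1/n)$. By independence, the middle term has conditional mean at most $C\|\hat B_s\|^2/N_s\lesssim1/N_s+\|\hat B_s-B_s\|^2$.

For the first term, write $\Sigma_s=\Gamma_1\otimes\Gamma_2$, $t_1=\tr\Gamma_1/p$ and $t_2=\tr\Gamma_2/q$. Before clipping, $\hat S_1$, $\hat S_2$ and $\hat t$ are unbiased for $t_2\Gamma_1$, $t_1\Gamma_2$ and $t_1t_2$. Let $\epsilon_s$ be the largest of their three errors in operator norm. For a unit vector $x$, the variable $x^{\mathrm T}\hat S_1x$ is an average of $(2N_s-2)q$ independent $\chi_1^2$ variables with bounded weights. Bernstein's inequality on a $1/4$-net of size $9^p$ gives
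\[
\E\|\hat S_1-t_2\Gamma_1\|_{\mathrm{op}}^2\lesssim\frac{p}{N_sq}+\Big(\frac{p}{N_sq}\Big)^2\lesssim\frac1{N_s}.
\]
The same holds for $\hat S_2$, and the error of $\hat t$ is at most that of $\hat S_1$. So $\E\epsilon_s^2\lesssim1/N_s$.

Clipping at most doubles these errors and keeps the inverses bounded. As $B_s=t_1t_2(t_2\Gamma_1)^{-1}(\Pi_sd)(t_1\Gamma_2)^{-1}$, we get $\|\hat B_s-B_s\|\lesssim\|\Pi_s(\hat d-d)\|+\epsilon_s$. Now sum \eqref{three} with weights $w_s$, use $w_s/N_s\le2\kappa/n$, and bound the contribution of $s\notin\cS$ by \eqref{noise}.
\end{proof}

The following lemma turns a space of visible directions into a lower bound.

\begin{lemma}\label{fano}
Assume (A3). Let $U\perp\one$ be a nonzero finite-dimensional subspace on which $\langle u,Au\rangle\ge\lambda\|u\|^2$, with $\lambda>0$. Let $\cL=U\otimes\operatorname{span}\{\cos(\pi ly):0\le l<r/2\}$ and $0<h\le1/2$. The parameters
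\[
\Sigma=I,\quad\pi_1=\pi_2=\tfrac12,\quad\mu_2=-\mu_1=\tfrac12(\one+H),\qquad H\in\cL,\ \|H\|\le h,
\]
belong to $\Theta_0$. The minimax excess risk over them is at least $c\min(\lambda h^2,\ r\dim U/n)$.
\end{lemma}

\begin{proof}
The function $d=\one+H$ has rank at most $\lceil r/2\rceil$, and $1\le\|\Pi_sd\|\le\|d\|\le2$. This gives membership in $\Theta_0$. By \eqref{cos}, $\|H\|_w^2\ge\frac34\lambda\|H\|^2$ on $\cL$.

Take two parameters $H,H'$ and a format $s$. Put $a=\one+\Pi_sH$ and $a'=\one+\Pi_sH'$, and let $\vartheta<\pi/2$ be their angle. Under $H$, the excess risk of a classifier at format $s$ is the standard Gaussian integral of
\[
e^{-\|a\|^2/8}\,|\sinh(\langle x,a\rangle/2)|\ \gtrsim\ |\langle x,a\rangle|
\]
over the set where the classifier disagrees with the sign of $\langle x,a\rangle$. Where $\langle x,a\rangle$ and $\langle x,a'\rangle$ have opposite signs, every classifier disagrees with one of them. In polar coordinates, the sum of the two excess risks is therefore at least $c\int_0^\vartheta\min\{\sin t,\sin(\vartheta-t)\}\,dt\gtrsim\vartheta^2$. By \eqref{angle}, every classifier satisfies
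\begin{equation}\label{sep}
\cE_H+\cE_{H'}\gtrsim\|H-H'\|_w^2 .
\end{equation}

Let $D=\dim\cL\ge r\dim U/2$ and $\delta^2=\min(3\lambda h^2/4,\,D/n)$. The ball $\|H\|_w\le\delta$ in $\cL$ lies in the parameter set. By comparing volumes, it contains at least $16^D$ points at mutual distance at least $\delta/16$. The Kullback--Leibler divergence between two of the sample distributions is $n\|H-H'\|_w^2/8\le D/2$. By Fano's inequality, the test that selects the point with the smallest excess risk for the fitted classifier errs with average probability at least $1/2$. When it errs, \eqref{sep} shows that the true excess risk is at least $c\delta^2$.
\end{proof}

The last two lemmas describe the spectrum of $A$. If $u\perp\one$ and $F(x)=\int_0^xu$, then
\begin{equation}\label{prim}
\|\Pi_pu\|^2=p\sum_{a=1}^p\Big\{F\Big(\frac ap\Big)-F\Big(\frac{a-1}p\Big)\Big\}^2\le4p\sum_{a=1}^{p-1}F\Big(\frac ap\Big)^2 .
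\end{equation}

\begin{lemma}\label{invisible}
Assume (A3). For each integer $k\ge1$ there is a partition of $(0,1)$ into at most $2k$ intervals of length at most $1/k$ with the following property. If $u$ has integral zero on every interval, then $\langle u,Au\rangle\le4\kappa^2(P/k)^2\|u\|^2$.
\end{lemma}

\begin{proof}
The measure $\nu=\sum_sw_s\sum_{a=1}^{p-1}\delta_{a/p}$ has mass at most $\kappa P$. Cut at the points $j/k$ and at the $j/k$-quantiles of $\nu$. Each resulting open interval $J$ has $|J|\le1/k$ and $\nu(J)\le\kappa P/k$. The primitive $F$ vanishes at the cuts, and $F^2\le k^{-1}\int_Ju^2$ on $J$. By \eqref{prim},
\[
\langle u,Au\rangle\le4\kappa P\int F^2\,d\nu\le4\kappa P\cdot\frac{\kappa P}{k}\cdot\frac{\|u\|^2}{k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{visible}
Assume (A3) and (A4), and let $k$ be an integer with $P\le k\le MP$. There is a space $U\perp\one$ of smooth functions with $\dim U\ge c\eta^2k$ on which
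\[
\langle u,Au\rangle\ge c\eta(P/k)^2\|u\|^2,\qquad\|u^{(\alpha)}\|\le Ck^\alpha\|u\|.
\]
If $k\le P\sqrt M$, the same holds with $\eta$ replaced by $1$.
\end{lemma}

\begin{proof}
We first show that the grid points are spread over many short intervals. Let $L=\lceil4\kappa\rceil k$ and $J_j=[j/L,(j+1)/L)$. Let $\nu$ put mass $1/M$ on each fraction $a/p$ such that $p$ is a height, $1\le a<p$ and $\gcd(a,p)=1$. Its total mass $m$ is at least $\eta P$.

Fix heights $p,p'$ with greatest common divisor $g$. If $0<|a/p-a'/p'|<1/L$, then $ap'-a'p$ is a nonzero multiple of $g$ of absolute value less than $pp'/L$. There are at most $2pp'/(gL)$ such values. Each determines $a$ modulo $p/g$, and so arises from at most $g$ pairs. Hence there are at most $2pp'/L$ pairs of unequal fractions within distance $1/L$. Reduced fractions are equal only if $p=p'$. Since $k\le MP$,
\begin{equation}\label{energy}
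\sum_j\nu(J_j)^2\le\frac{2\kappa^2P^2}{L}+\frac{\kappa P}{M}\lesssim\frac{P^2}{k}.
\end{equation}
Call $J_j$ heavy if $\nu(J_j)\ge m/(2L)$. The heavy intervals carry mass at least $m/2$. By Cauchy--Schwarz and \eqref{energy}, there are at least $c\eta^2k$ of them. Keep those whose indices lie in the most frequent residue class modulo 3.

Fix a smooth function $\chi$ that equals one on $[0,1]$ and has compact support in $(-1,2)$. For the retained indices put $F_j(x)=\chi(Lx-j)$ and $u_j=F_j'$. The supports of the $F_j$ are disjoint. Each contains an interior grid point and has length less than $1/(\kappa P)$. It therefore lies in $(0,1)$ and contains at most one point of any one grid. By the equality in \eqref{prim},
\[
b_j:=\langle u_j,Au_j\rangle=\frac2M\sum_pp\sum_aF_j(a/p)^2\ge2P\nu(J_j)\ge\frac{\eta P^2}{L}.
\]
As $\|u_j\|^2=L\|\chi'\|^2$, this gives $b_j\gtrsim\eta(P/k)^2\|u_j\|^2$.

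It remains to control cancellation between the $u_j$. For $u=\sum_jx_ju_j$, the inequality in \eqref{prim} and the disjoint supports give $\langle u,Au\rangle\le2\sum_jx_j^2b_j$. So the matrix with entries $\langle u_i,Au_j\rangle/\sqrt{b_ib_j}$ has unit diagonal and eigenvalues in $[0,2]$. Its eigenvalues average to one, so at least a third of them are at least $1/2$. On the corresponding space $U$,
\[
\langle u,Au\rangle\ge\tfrac12\sum_jx_j^2b_j\gtrsim\eta(P/k)^2\|u\|^2 .
\]
The derivative bound follows from scaling and the disjoint supports.

Finally, let $k\le P\sqrt M$. Define $\nu$ using all fractions $a/p$ with $1\le a<p$, counted with multiplicity, so that $m\ge P/2$. The term $\kappa P/M$ in \eqref{energy} is then replaced by $\E\gcd(p,p')$ for independent heights. If $g=\gcd(p,p')\ge xP$, then $p/g$ and $p'/g$ are positive integers at most $\kappa/x$, and together with $p$ they determine $p'$. Hence
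\[
\E\gcd(p,p')\le P\int_0^\infty\min\Big(1,\frac{\kappa^2}{x^2M}\Big)dx=\frac{2\kappa P}{\sqrt M}\lesssim\frac{P^2}{k}.
\]
The rest of the argument applies with $1/2$ in place of $\eta$.
\end{proof}

\section{Proof of Theorems}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{t1}]
\emph{Least squares.} For the default subspaces, \eqref{bias} gives $\|d-d^\circ\|_w^2\le4\kappa^2\lambda_{k+1}$. Lemmas~\ref{lsbound} and~\ref{plug} then give $\E\,\cE\lesssim\rho_n+M/n$ for \eqref{ls}.

\emph{Singular value decomposition.} If height and width are independent, then $\sum_sw_s\Pi_sH=AHA'$ and $\|H\|_w=\|A^{1/2}H(A')^{1/2}\|$. Give families of images $(x_s)$ the squared norm $\sum_sw_s\|x_s\|^2$. The map
\[
(x_s)\mapsto A_k^{-1/2}\Big(\sum_sw_sx_s\Big)(A'_k)^{-1/2}
\]
is a contraction, because its adjoint is an isometry on $W\otimes W'$. It sends $(\Pi_sd)$ to $Y^\circ=A^{1/2}d^\circ(A')^{1/2}$, which has rank at most $r$. Thus $Y=Y^\circ+b+g$, where $\|b\|^2\le\kappa^2\sum_{s\notin\cS}w_s$ and $g$ is conditionally Gaussian with covariance at most $CI/n$. Expanding $\|Y-Y_r\|^2\le\|Y-Y^\circ\|^2$ gives
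\[
\|\hat d-d^\circ\|_w=\|Y_r-Y^\circ\|\le2\|b\|+2\sup\{\langle g,H\rangle:H\in W\otimes W',\ \rank H\le2r,\ \|H\|\le1\}.
\]
Lemma~\ref{width}, \eqref{noise}, the bias bound and Lemma~\ref{plug} prove the claim for \eqref{svd}.

\emph{Nuclear norm.} The projection of $d$ onto the space in \eqref{nuc} is feasible and has the same pixel averages as $d$. Hence $\|\hat d-d\|_\cS^2\le4\kappa\sqrt r\,\|\xi\|_{\mathrm{op}}$, where $\xi=\sum_{s\in\cS}w_s\xi_s$. For unit vectors $u,v,\tilde u,\tilde v$, \eqref{marg} and \eqref{noise} give
\[
\operatorname{var}\langle\xi,u\otimes v-\tilde u\otimes\tilde v\rangle\lesssim n^{-1}\big\{\|A^{1/2}(u-\tilde u)\|^2+\|(A')^{1/2}(v-\tilde v)\|^2\big\}.
\]
By the Sudakov--Fernique inequality, $\E\|\xi\|_{\mathrm{op}}\lesssim n^{-1/2}(\sqrt{\tr A}+\sqrt{\tr A'})$. Both traces are at most $\kappa P$, so Lemma~\ref{plug} proves (c).

\emph{Lower bound.} The constant function is a leading eigenvector of both $A$ and $A'$, with eigenvalue one. Apply Lemma~\ref{fano} with $h=1/2$ to the span of the next $k$ eigenvectors, exchanging rows and columns if necessary. This gives
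\[
\cR_n(0)\gtrsim\min(\lambda_{k+1},\,rk/n)\qquad(k\ge1).
\]
Let $k_0$ be the least $k\ge1$ with $\lambda_{k+1}\le rk/n$, so that $\rho_n\le\min(1,2rk_0/n)$. If $k_0\ge2$, the minimum above equals $r(k_0-1)/n\ge\rho_n/4$ at $k=k_0-1$. If $k_0=1$, it equals $\lambda_2$ at $k=1$, and $\lambda_2\ge3/4$ by \eqref{cos}. In both cases $\cR_n(0)\gtrsim\rho_n$.

By \eqref{cos}, $\lambda_{k+1}\ge3/4$ for all $k\le P/2$, so
\begin{equation}\label{floor}
\rho_n\ge\min\{3/4,\ rP/(2n)\}.
\end{equation}
Since $\cR_n(0)\le1$, the two bounds match when $M\le\kappa rP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Put $k=\lfloor PT\rfloor$, so that $P\le k\le MP$. By the definition of $T$,
\begin{equation}\label{balance}
P^2(PT)^{-2\alpha-2}\ge rPT/n,
\end{equation}
with equality when $T<M$. Also $M\le\kappa P$ by (A3) and (A4), so $M/n\lesssim rPT/n$.

If $T=M$, take $W=\sum_sV_p$ and $W'=\sum_sV_q$. Their dimensions are at most $\kappa MP$, and $\|d-d^\circ\|_w=0$. If $T<M$, let $W$ be the piecewise polynomials of degree at most $\alpha$ on the partition of Lemma~\ref{invisible}, and construct $W'$ in the same way from the widths. Their dimensions are at most $2(\alpha+1)k$. Repeated use of the Poincar\'e inequality gives $\|(I-\Pi_W)d\|\le k^{-\alpha}\|\partial_x^\alpha d\|$. Functions orthogonal to $W$ have integral zero on every interval of the partition. So \eqref{bias} and Lemma~\ref{invisible} give
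\[
\|d-d^\circ\|_w^2\lesssim P^2k^{-2\alpha-2}\lesssim rPT/n .
\]
In both cases Lemmas~\ref{lsbound} and~\ref{plug} prove the upper bound.

For the lower bound, take $U$ from Lemma~\ref{visible} and $h=ck^{-\alpha}$ in Lemma~\ref{fano}. For $H\in\cL$, both $\|\partial_x^\alpha H\|$ and $\|\partial_y^\alpha H\|$ are at most $Ck^\alpha\|H\|$, the latter because $r\le k$. For small $c$ the parameters therefore lie in $\Theta_\alpha$. Using \eqref{balance},
\[
\cR_n(\alpha)\gtrsim\min\{\eta P^2k^{-2\alpha-2},\ \eta^2rk/n\}\gtrsim\eta^2rPT/n .
\]
If $T\le\sqrt M$, the last part of Lemma~\ref{visible} removes $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
We treat the range $K\le c\eta^2MP$. For $K\le cP\sqrt M$, replace $\eta$ by $1$ throughout. Let $C_0$ be a large constant. Lemma~\ref{visible}, with a suitable $k\asymp K/\eta^2$, gives a space $U$ of dimension $D\ge C_0K$ on which $\langle u,Au\rangle\ge\lambda\|u\|^2$, where $\lambda=c\eta(P/k)^2$. Let $h=ck^{-\alpha}\le1/2$. Consider $\Sigma=I$, equal class probabilities and $\mu_2=-\mu_1=d/2$, where
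\[
d=(\one+hu)\otimes\one,\qquad u\in U,\quad\langle u,Au\rangle=\lambda .
\]
Then $\|u\|\le1$, so the parameter lies in $\Theta_\alpha$ and $d$ has rank one.

A resized linear rule thresholds $\langle b_s,X\rangle$ for some $b_s\in V_p\otimes V_q$. On an image $f\otimes\one$, with $f$ read as a vector of pixel values, this functional equals $(B\one)^{\mathrm T}R_pf$. The projection of $b_s$ onto $V_p\otimes\one$ is therefore $(\gamma\one+z_p)\otimes\one$ with $z_p\perp\one$. Here $\gamma=\one^{\mathrm T}B\one$ does not depend on the format, and the family $(z_p)$ is a linear function of $B\one$. So $(z_p)$ lies in a space $\mathcal Z$ of dimension at most $K$ that depends only on the scheme.

Any rule based on $\langle b_s,X\rangle$ has error at least $\Phi(-\|\Pi_sd\|\,|\cos\vartheta_s|/2)$, where $\Phi$ is the normal distribution function and $\vartheta_s=\angle(b_s,\Pi_sd)$, taken to be $\pi/2$ if $b_s=0$. Its excess risk at format $s$ is thus at least $c\sin^2\vartheta_s$. Projecting $b_s$ onto $V_p\otimes\one$ does not decrease $|\cos\vartheta_s|$. If $\gamma=0$, then $\sin^2\vartheta_s\ge1/2$ for all $s$, and the theorem follows. Otherwise put $y_p=z_p/\gamma$. By \eqref{angle},
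\begin{equation}\label{trunc}
\cE\gtrsim e:=\frac1M\sum_p\min\{1,\ \|y_p-h\Pi_pu\|^2\}.
\end{equation}

We now choose $u$, independently of the rule. Give families $(x_p)$ the squared norm $M^{-1}\sum_p\|x_p\|^2$. For a set $I$ of heights, let $\mathcal Z_I$ be obtained from $\mathcal Z$ by setting the components in $I$ to zero. As $u$ varies, $(\Pi_pu)$ ranges over the sphere of radius $\sqrt\lambda$ in a space of dimension $D$. For a uniform point on this sphere and $C_0\ge8$, the squared norm of its projection onto $\mathcal Z_I$ exceeds $\lambda/2$ with probability at most $2e^{-c_0D}$, where $c_0$ is absolute. There are $2^M\le2^{\kappa K}$ sets $I$. For large $C_0$, some $u$ therefore has squared distance at least $\lambda/2$ from every $\mathcal Z_I$. Fix this $u$.

Given any rule with $\gamma\ne0$, let $I=\{p:\|y_p-h\Pi_pu\|>1\}$. Since $\|h\Pi_pu\|\le1$,
\[
e\ \ge\ \frac1M\sum_{p\notin I}\|y_p-h\Pi_pu\|^2+\frac1M\sum_{p\in I}\|h\Pi_pu\|^2\ \ge\ \frac{\lambda h^2}{2}.
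\]
As $\lambda h^2\gtrsim\eta^{4\alpha+5}P^2K^{-2\alpha-2}$, the result follows from \eqref{trunc}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Take the family $\one+H$, $\|H\|\le1/2$, used for the lower bound in Theorem~\ref{t1} with $r=P$. Exchanging rows and columns if necessary, it has the form in Lemma~\ref{fano}. By \eqref{floor}, its minimax excess risk is at least $c\min(1,P^2/n)$.

Choose a unit function $v$ orthogonal to $U$ and to $V_p$ for every height that occurs, and put $e=v\otimes\one$. Define
\[
\Sigma=I+\langle\cdot,e\rangle H+\langle\cdot,H\rangle e,\qquad B_0=(\one+v)\otimes\one,\qquad\mu_2=-\mu_1=\tfrac12\Sigma B_0 .
\]
The spectrum of $\Sigma$ lies in $[1/2,3/2]$, and $B_0$ has rank one. Also $d=\one+e+H$ has norm at most $3/2$. Since $\Pi_se=0$, we have $\Sigma_s=I$ and $\Pi_sd=\one+\Pi_sH$ for every format. The training and test data thus have the same distribution as in the original family, and its lower bound applies.
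\end{proof}

\begin{thebibliography}{99}
\bibitem[Barvinok(2002)]{barvinok} Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Foundations of Computational Mathematics} 2, 393--412.

\bibitem[Birman and Solomyak(1967)]{birman} Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Matematicheskii Sbornik} 73, 331--355.

\bibitem[Cai and Yuan(2011)]{caiyuan} Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Annals of Statistics} 39, 2330--2355.

\bibitem[Cai and Zhang(2019)]{caizhang} Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. \emph{Journal of the Royal Statistical Society B} 81, 675--705.

\bibitem[Chen et~al.(2024)]{chen} Chen, E., Han, Y. and Li, J. (2024). High-dimensional tensor classification with CP low-rank discriminant structure. arXiv:2409.14397.

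\bibitem[Delaigle and Hall(2013)]{delaigle} Delaigle, A. and Hall, P. (2013). Classification using censored functional data. \emph{Journal of the American Statistical Association} 108, 1269--1283.

\bibitem[Duffin and Schaeffer(1941)]{duffin} Duffin, R. J. and Schaeffer, A. C. (1941). Khintchine's problem in metric Diophantine approximation. \emph{Duke Mathematical Journal} 8, 243--255.

\bibitem[Hardy and Wright(1979)]{hardy} Hardy, G. H. and Wright, E. M. (1979). \emph{An Introduction to the Theory of Numbers}, 5th ed. Oxford University Press.

\bibitem[Hu et~al.(2020)]{hu} Hu, W., Shen, W., Zhou, H. and Kong, D. (2020). Matrix linear discriminant analysis. \emph{Technometrics} 62, 196--205. arXiv:1809.08746.

\bibitem[Molstad and Rothman(2019)]{molstad} Molstad, A. J. and Rothman, A. J. (2019). A penalized likelihood method for classification with matrix-valued predictors. \emph{Journal of Computational and Graphical Statistics} 28, 11--22.

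\bibitem[Pan et~al.(2019)]{pan} Pan, Y., Mai, Q. and Zhang, X. (2019). Covariate-adjusted tensor classification in high dimensions. \emph{Journal of the American Statistical Association} 114, 1305--1319.

\bibitem[Wainwright(2019)]{wain} Wainwright, M. J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

\bibitem[Zhong and Suslick(2015)]{zhong} Zhong, W. and Suslick, K. S. (2015). Matrix discriminant analysis with application to colorimetric sensor array data. \emph{Technometrics} 57, 524--534.

\bibitem[Zhou and Li(2014)]{zhou} Zhou, H. and Li, L. (2014). Regularized matrix regression. \emph{Journal of the Royal Statistical Society B} 76, 463--483.
\end{thebibliography}
\end{document}
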